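# When Layer-wise and Dimension-wise Adaptivity Conflict: Heterogeneity Thresholds for Federated LAMB

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated learning (FL) methods Fed-LAMB and Mime-LAMB of Karimi, Li and Li (2021), each client preconditions its momentum with a shared second moment (*dimension-wise* adaptivity) and then normalizes every layer (*layer-wise* adaptivity). We ask whether the two operations are compatible when all clients have the same minimizer. Preconditioning alone is known to converge. We show that normalization alone converges on strongly convex clients with condition number below $3+2\sqrt2$, at any depth, and that this constant is exact. The combination can diverge for every condition number above $1$, which refutes the convergence guarantee stated for these methods. We then determine the cost of combining them, with matching upper and lower bounds. The tolerable heterogeneity is $\Theta(\chi^{-1/3})$, where $\chi$ is the ratio of the largest to the smallest learning rate within a layer. With Adam's second moment in place of AMSGrad's, it is $\Theta(w^{-1/4})$ for Fed-LAMB on layers of size $w$, and zero for Mime-LAMB already at $w=2$. Exchanging the two operations restores a threshold that is an absolute constant.

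## 1 Introduction

In federated learning (McMahan et al., 2017), $n$ clients train one model by alternating local updates with averaging at a server. The goal is to solve

$$\min_{\theta\in\mathbb R^p} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta), \tag{1}$$

where $f_i$ is the loss of client $i$.

Adaptive local updates need care, because clients that choose their own learning rates change their weights in the average. Fed-AMS (Chen, Li and Li, 2020) and Mime (Karimireddy et al., 2020) therefore give all clients the same second moment $\hat v$. Karimi, Li and Li (2021) add the layer-wise scaling of LAMB (You et al., 2020) to these methods. A client with momentum $m$ updates layer $\ell$ by

$$\theta^\ell\leftarrow\theta^\ell-\alpha\,\phi(\|\theta^\ell\|)\frac{\psi^\ell}{\|\psi^\ell\|},\qquad \psi=m/\sqrt{\hat v}. \tag{2}$$

They argue that sharing $\hat v$ protects the resulting methods, Fed-LAMB and Mime-LAMB, against heterogeneous data.

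In this paper we ask how the two kinds of adaptivity in (2) interact. Averaging normalized updates is known to be biased when clients have different minimizers. We remove that effect by giving all clients the same minimizer. The remaining heterogeneity is measured by a number $\rho$, which can be taken to be $(\kappa-1)/(\kappa+1)$ for strongly convex losses with condition number $\kappa$. **Our contributions** are the following.

- We show that layer-wise normalization alone has the exact threshold $\rho=1/\sqrt2$. In contrast, Fed-LAMB can diverge on quadratics whose Hessians are all arbitrarily close to the identity. This happens from an open set of initial points, for any momentum and any number of local steps, and every client's loss tends to infinity.
- We find the order of the threshold for the combined update. It is $\chi^{-1/3}$ in terms of the spread $\chi$ of the preconditioner. For the Adam version of Fed-LAMB it is $w^{-1/4}$ in terms of the layer size $w$, while the Adam version of Mime-LAMB has no positive threshold. None of our sufficient conditions depends on the depth.
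- We prove that normalizing first and preconditioning second has a threshold between $\sqrt{2/5}$ and $1/\sqrt2$, whatever the spread, layer size and depth.

## 2 Background and Related Work

**Adaptive gradient methods.** Adam (Kingma and Ba, 2015) divides the momentum by the square root of a moving average of squared gradients. AMSGrad (Reddi et al., 2018) uses the running maximum of that average. Chen, Li and Li (2020) show that local AMSGrad with private second moments can diverge, using one convex and two concave clients. They also prove that sharing the second moment gives convergence to stationarity for smooth losses with bounded gradients.

**Layer-wise adaptivity.** LARS (You et al., 2017) normalizes each layer of a gradient step, and LAMB does the same to an Adam step. Charles et al. (2021) apply these rules at the server, after averaging. Normalizing before preconditioning is an existing idea: see the block-normalized method of Yu et al. (2017) and, for matrix updates, Gong et al. (2026). Our contribution on this point is to separate the two orders in the federated setting.

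**Federated learning with normalized updates.** Sign methods can fail under noise or heterogeneity (Karimireddy et al., 2019; Chen, Chen, Sun, Wu and Hong, 2020; Safaryan and Richtárik, 2021). The closest federated result we know is due to Takezawa et al. (2025). They show that averaging updates given by a linear minimization oracle, such as normalized updates, can stall at an error of order $\frac1n\sum_i\|\nabla f_i(\theta^*)\|^2$, and they remove this error with control variates.

Instability despite a common solution was observed earlier in adaptive filtering. Signed variants of the LMS algorithm need their own excitation conditions (Sethares et al., 1988; Dasgupta et al., 1993). Those works treat rank-one losses and coordinate-wise signs, on which a diagonal preconditioner has no effect.

## 3 Layer-wise Adaptive Federated Learning

**Notations.** The parameter has $h$ layers $\theta^1,\dots,\theta^h$, each with at most $w$ coordinates. Norms are Euclidean for vectors and spectral for matrices. We write $\mathbb E_i$ for the average over clients. On one layer, $N(y)=y/\|y\|$ and $N(0)=0$. On $\mathbb R^p$, $N$ acts layer by layer. Powers and maxima of vectors are taken coordinate-wise.

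Algorithm 1 is the method of Karimi, Li and Li (2021), with full participation and no weight decay, as in their analysis.

> **Algorithm 1: Fed-LAMB and Mime-LAMB**
>
> **Input:** $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$, $T\ge1$, a point $\bar\theta_0$, and learning rates $\alpha_r>0$ with $\sum_r\alpha_r=\infty$. Set $m_{0,i}^T=0$ and $v_0=\hat v_0=\epsilon\mathbf 1$.
>
> For $r=1,2,\dots$:
>
> 1. Set $D_{r-1}=\operatorname{diag}(\hat v_{r-1}^{-1/2})$, $\theta_{r,i}^0=\bar\theta_{r-1}$ and $m_{r,i}^0=m_{r-1,i}^T$.
> 2. For $t=1,\dots,T$, client $i$ obtains a gradient $g_{r,i}^t$ at $\theta_{r,i}^{t-1}$ and computes
> $$m_{r,i}^t=\beta_1m_{r,i}^{t-1}+(1-\beta_1)g_{r,i}^t,\qquad u_{r,i}^t=N(D_{r-1}m_{r,i}^t),$$
> $$\theta_{r,i}^{\ell,t}=\theta_{r,i}^{\ell,t-1}-\alpha_r\phi(\|\theta_{r,i}^{\ell,t-1}\|)\,u_{r,i}^{\ell,t}.$$
> 3. The server sets $\bar\theta_r=\mathbb E_i\theta_{r,i}^T$ and
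> $$v_r=\begin{cases}\beta_2^T\hat v_{r-1}+(1-\beta_2)\sum_{t=1}^T\beta_2^{T-t}\,\mathbb E_i(g_{r,i}^t)^2&\text{(Fed-LAMB)},\\ \beta_2v_{r-1}+(1-\beta_2)\nabla f(\bar\theta_{r-1})^2&\text{(Mime-LAMB)}.\end{cases}$$
> 4. The server sets $\hat v_r=\max(\hat v_{r-1},v_r)$.

The *spread* $\chi_r$ is the largest ratio between two diagonal entries of $D_r$ that belong to the same layer. We also study three variants, each of which changes one formula.

- The *layer-wise only* method uses $u=N(m)$.
- The *Adam version* drops the running maximum and uses $\hat v_r=\max(\epsilon\mathbf 1,v_r)$.
- The *reordered* method uses $u^\ell=D^\ell N(m^\ell)/\|D^\ell\|$, where $D^\ell$ is the block of $D_{r-1}$ for layer $\ell$.

In all of them $\|u^\ell\|\le1$.

**Data heterogeneity.** The following picture explains the exponents. Suppose the error $\theta-\theta^*$ is spread evenly over $h$ layers. A relative gradient perturbation of size $\rho\approx h^{-1/2}$ lets a client reverse one layer and tilt every other layer sideways by an angle $\rho$. Thus a fraction $\rho^2$ of the clients can push each layer the wrong way. Without preconditioning, the other clients outvote them.

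Now suppose the preconditioner amplifies the sideways direction by $\chi$. After normalization the majority makes progress of only $1/(\chi\rho)$, and it loses once $\chi\rho^3\gg1$. The algorithm creates this amplification itself. In Fed-LAMB, a tilt shared among $w$ coordinates gives $\chi\approx\sqrt w/\rho$, so the condition becomes $w\rho^4\gg1$. In Mime-LAMB, opposite tilts cancel before they are squared, and only $\epsilon$ limits $\chi$.

## 4 Theoretical Analysis

**Assumption 4.1** (Smoothness and gradient error). Each $\nabla f_i$ is $L$-Lipschitz, and $\|g_{r,i}^t-\nabla f_i(\theta_{r,i}^{t-1})\|\le\zeta$.

**Assumption 4.2** ($\rho$-alignment). There are a point $\theta^*$, a constant $c_0>0$ and scales $c_i(\theta)\ge c_0/(1+\|\theta-\theta^*\|)$ such that, for all $\theta$,

$$\mathbb E_i\Big\|\frac{\nabla f_i(\theta)}{c_i(\theta)}-(\theta-\theta^*)\Big\|^2\le\rho^2\|\theta-\theta^*\|^2 .$$

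The clients have a *common scale* if $c_1=\dots=c_n$.

**Assumption 4.3** (Scaling function). We have $0<\phi_m\le\phi\le\phi_M$. We write $\omega=\phi_M/\phi_m$.

**Assumption 4.4** (Bounded gradients, used only where stated). We have $\|\nabla f_i\|\le M$.

Assumption 4.2 does not require convexity. If each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with $L_i/\mu_i\le\kappa$ and minimizer $\theta^*$, it holds with $c_i=(L_i+\mu_i)/2$ and $\rho=(\kappa-1)/(\kappa+1)$. The reason is that $\nabla f_i(\theta)-c_i\theta$ is $(L_i-\mu_i)/2$-Lipschitz. The error $\zeta$ covers bounded noise. It also covers distinct minimizers $\theta_i^*$, since translating $f_i$ to have minimizer $\theta^*$ changes its gradient by at most $L\|\theta_i^*-\theta^*\|$.

We first give sufficient conditions for convergence.

**Theorem 4.5.** *Let Assumptions 4.1–4.3 hold, and put $\bar\alpha=\limsup_r\alpha_r$. Consider any of the following cases.*

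- *(a) The layer-wise only method, with $\rho<1/\sqrt{1+\omega}$.*
- *(b) Fed-LAMB or Mime-LAMB under Assumption 4.4, on a run with $\limsup_r\chi_r\le\chi$, with $\rho\le\chi^{-1/3}/(7\sqrt\omega)$.*
- *(c) The Adam version of Fed-LAMB, with a common scale and $\rho\le w^{-1/4}/(20\sqrt\omega)$.*
- *(d) Reordered Fed-LAMB or Mime-LAMB under Assumption 4.4, with $\rho<\sqrt{2/(5\omega)}$.*

*There is a constant $C$, independent of $\bar\theta_0$, $(\alpha_r)$ and $\zeta$, such that whenever $\bar\alpha+\zeta<1/C$,*

$$\limsup_{r\to\infty}\|\bar\theta_r-\theta^*\|\le C(\bar\alpha+\zeta).$$

*In particular, $\bar\theta_r\to\theta^*$ if $\zeta=0$ and $\alpha_r\to0$.*

In (b), the value $\chi=\max\{1,(M+\zeta)/\sqrt\epsilon\}$ always bounds the spread.

For the converse we use symmetric matrices $A_i$ with $\|A_i-I\|<1$ and the two families

$$Q_i(\theta)=\tfrac12\theta^\top A_i\theta,\qquad F_i(\theta)=\Lambda\sqrt{1+2Q_i(\theta)},\quad\Lambda>0. \tag{3}$$

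Both are smooth, convex, minimized at $0$ and $\rho$-aligned with $\rho=\max_i\|A_i-I\|$. The $Q_i$ are strongly convex, and the $F_i$ have bounded gradients. A run *diverges* if $\|\bar\theta_r\|\to\infty$, in which case every client's loss tends to infinity.

**Theorem 4.6.** *Fix $\beta_1,\beta_2,\epsilon,T$ and $\alpha_{\max}$. Let $\zeta=0$ and $\alpha_r\le\alpha_{\max}$. In (a)–(c), let $\phi$ satisfy Assumption 4.3 and be constant for large arguments, as a clipped identity is.*

- *(a) For every $h\ge100$, there are $n=2h$ matrices with $\|A_i-I\|\le3.2/\sqrt h$, on $h$ layers of size $w=400h^2+1$, such that Fed-LAMB diverges on $(Q_i)$, and on $(F_i)$ for a suitable $\Lambda$.*
- *(b) The same holds for Mime-LAMB on $(F_i)$ with $w=2$.*

*In (a) and (b), divergence occurs from a nonempty open set of initial points that does not depend on $(\alpha_r)$, and $\chi_r\le30h^{3/2}$ for all $r$. The losses are $(7/\sqrt h)$-aligned with a common scale. These statements also hold for the Adam versions.*

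- *(c) For every $\rho>1/\sqrt2$, there are four matrices with $\|A_i-I\|\le\rho$ and $h=w=2$ such that every method of Section 3 has a divergent run on $(Q_i)$ and on $(F_i)$.*
- *(d) If $\phi(s)=s$, then for every sufficiently small constant learning rate, Fed-LAMB has a run on the quadratics of (a) along which $\|\bar\theta_r\|$ grows geometrically.*

To combine the theorems, take $\phi$ constant, $\zeta=0$ and $\alpha_r\to0$. Define the *threshold* of a method as the infimum of the $\rho$ for which some run on some smooth $\rho$-aligned problem fails to converge to $\theta^*$.

**Corollary 4.7.** *The thresholds are as follows. The constants in $\Theta(\cdot)$ are absolute.*

| Method | Restriction | Threshold |
|---|---|---|
| Layer-wise only | none | $1/\sqrt2$ |
| Fed-LAMB, Mime-LAMB | bounded gradients | $0$ |
| Fed-LAMB, Mime-LAMB | bounded gradients, spread at most $\chi$ | $\Theta(\chi^{-1/3})$ |
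| Fed-LAMB, Adam version | common scale, layer size at most $w$ | $\Theta(w^{-1/4})$ |
| Mime-LAMB, Adam version | common scale, layer size $2$ | $0$ |
| Reordered methods | bounded gradients | in $[\sqrt{2/5},\,1/\sqrt2]$ |

*For strongly convex clients with a common minimizer, the critical condition number is $3+2\sqrt2$ for the layer-wise only method and $1$ for Fed-LAMB.*

**Fed-LAMB bound in Karimi, Li and Li (2021).** The corollary to their main theorem asserts that $\frac1R\sum_{r\le R}\mathbb E\|\nabla f(\bar\theta_r)\|^2\to0$ when $\alpha$ is of order $(hR)^{-1/2}$. The losses $F_i$ of Theorem 4.6(a) and (b), with $\phi\equiv1$, satisfy all their assumptions. By (11) below, $\|\nabla f(\bar\theta_r)\|\ge0.75\Lambda/\sqrt h$ in every round, for every $\alpha\le\alpha_{\max}$. The guarantee is therefore false for both methods. Theorem 4.5(b) gives a condition under which they do converge.

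**Lower bound in Takezawa et al. (2025).** Their bound vanishes when the clients share a minimizer. Theorem 4.6 gives unbounded error in exactly that case. Our quadratics even satisfy $\|\nabla f_i-\nabla f\|\le O(h^{-1/2})\|\nabla f\|$ everywhere. Hence no fixed positive bound on relative gradient dissimilarity suffices for Fed-LAMB.

**Practical considerations.** The reordered method has the same communication and memory as Algorithm 1, and it still moves a layer by at most $\alpha_r\phi(\|\theta^\ell\|)$. Its steps can be shorter, and we make no claim about its speed. Our counterexamples are worst-case convex problems with unoptimized constants, so they do not conflict with the reported empirical gains of Fed-LAMB.

## 5 Conclusion

A shared diagonal preconditioner is safe by itself, and layer-wise normalization tolerates a constant amount of heterogeneity at any depth. Applying the preconditioner first reduces this tolerance to order $\chi^{-1/3}$, while the opposite order keeps it constant. With Adam's second moment, squaring gradients before averaging gives a threshold of order $w^{-1/4}$, and squaring after averaging gives none. Our convergence statements are asymptotic and assume full participation and no weight decay. We leave open the exact constant for the reordered method, and whether Fed-LAMB with the running maximum has a positive threshold at fixed layer size.

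## Appendix A: Theoretical Analysis

### A.1 Intermediary Lemmas

Reversing a block costs at least its squared norm. This observation underlies the analysis of signSGD (Bernstein et al., 2018). We pair it with cubic potentials, for which the damage done by a reversal is also the squared norm. This is what removes the dependence on depth.

Lemmas A.1–A.4 concern a single layer.

**Lemma A.1.** *For vectors $x,y$ and numbers $0<a\le t\le b$,*

$$t\|x\|\langle x,N(y)\rangle\ge a\|x\|^2-(a+b)\|y-x\|^2.$$

*Proof.* Assume $x\ne0$ and put $\gamma=\langle x,N(y)\rangle/\|x\|$. If $\gamma>0$, use $t\gamma\ge a\gamma^2$ and $\|y-x\|^2\ge(1-\gamma^2)\|x\|^2$. If $\gamma\le0$, use $t\gamma\ge-b$ and $\|y-x\|\ge\|x\|$. ∎

**Lemma A.2.** *Let $D=\operatorname{diag}(d_j)$ with $1\le d_j\le\chi$. For $0\le k\le\log_2\chi$, define*

$$I_k=\{j:2^k\le d_j<2^{k+1}\},\qquad q_k(x)^2=\sum_{j\in I_k}\frac{2^k}{d_j}x_j^2,\qquad V=\frac13\sum_kq_k^3.$$

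*Then for all $x,y$,*

$$\langle\nabla V(x),N(Dy)\rangle\ge\frac{\|x\|^2}{14\chi^{2/3}}-3\|y-x\|^2.$$

*Proof.* The case $y=0$ is immediate. Otherwise put $e=y-x$, and let the subscript $[k]$ denote restriction to $I_k$. With $t_k=2^k\|y_{[k]}\|/\|Dy\|\in[0,1]$,

$$\langle\nabla V(x),N(Dy)\rangle=\sum_kt_k\,q_k(x)\langle x_{[k]},N(y_{[k]})\rangle.$$

We have $\|x_{[k]}\|/\sqrt2\le q_k(x)\le\|x_{[k]}\|$. Apply Lemma A.1 to each term, and then use $\|x_{[k]}\|^2\ge\frac12\|y_{[k]}\|^2-\|e_{[k]}\|^2$. This gives

$$\langle\nabla V(x),N(Dy)\rangle\ge\frac{S}{2\sqrt2\,\|Dy\|}-(1+\sqrt2)\|e\|^2,\qquad S=\sum_k2^k\|y_{[k]}\|^3. \tag{4}$$

Hölder's inequality with exponents $3/2$ and $3$ yields

$$\|y\|^2\le S^{2/3}\Big(\sum_k4^{-k}\Big)^{1/3},\qquad \|Dy\|^2\le4\sum_k4^k\|y_{[k]}\|^2\le4S^{2/3}\Big(\sum_k16^k\Big)^{1/3}.$$

The two geometric sums are at most $4/3$ and $16\chi^4/15$. Hence $\|y\|^2\|Dy\|\le2.3\,\chi^{2/3}S$, and the first term on the right of (4) is at least $\|y\|^2/(7\chi^{2/3})$. Conclude with $\|y\|^2\ge\frac12\|x\|^2-\|e\|^2$. ∎

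**Lemma A.3.** *Let $x,y_1,\dots,y_n$ have at most $w$ coordinates, and let $\tau>0$. Put $b_j=(\mathbb E_iy_{ij}^2)^{1/2}$ and $B_j=\max(\tau,b_j)$. Let $D=\operatorname{diag}(d_j)$ satisfy $d_jB_j\in[\frac12,2]$, and let $V(x)=\frac13\sum_j|x_j|^3$. Then for any $\phi_i\in[\phi_m,\phi_M]$,*

$$\mathbb E_i\,\phi_i\langle\nabla V(x),N(Dy_i)\rangle\ge\frac{\phi_m\|x\|^2}{126\sqrt w}-3\phi_M\,\mathbb E_i\|y_i-x\|^2.$$

*Proof.* Put $u_i=N(Dy_i)$, $\sigma_j^2=\mathbb E_i(y_{ij}-x_j)^2$, $\sigma^2=\sum_j\sigma_j^2$ and $z_j=b_j/B_j$. If $z=0$, every $y_i$ vanishes and the claim is immediate. Assume $z\neq0$. Since $u_{ij}$ has the sign of $y_{ij}$, Lemma A.1 in dimension one shows that the left side is at least

$$\phi_m\sum_jx_j^2\,\mathbb E_i|u_{ij}|-2\phi_M\sigma^2. \tag{5}$$

Suppose $\sigma_j<|x_j|/4$, so that $|x_j|\ge4b_j/5$. Note that $\mathbb E_i\|Dy_i\|^2\le4\|z\|^2$. By Markov's inequality, each of the events $|y_{ij}-x_j|>|x_j|/2$ and $\|Dy_i\|>4\|z\|$ holds for at most a quarter of the clients. All other clients satisfy $|u_{ij}|\ge|x_j|/(16B_j\|z\|)$. Thus $x_j^2\,\mathbb E_i|u_{ij}|\ge b_j^2z_j/(63\|z\|)$.

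If instead $\sigma_j\ge|x_j|/4$, then $b_j\le5\sigma_j$. So for every $j$,

$$x_j^2\,\mathbb E_i|u_{ij}|\ge\frac{(b_j^2-25\sigma_j^2)\,z_j}{63\|z\|}.$$

Both $B_j$ and $z_j$ are nondecreasing functions of $b_j$. Chebyshev's sum inequality with weights $z_j^2$, followed by the power mean inequality, gives

$$\sum_jb_j^2z_j=\sum_jz_j^2B_j^2z_j\ge\|b\|^2\,\frac{\sum_jz_j^3}{\|z\|^2}\ge\frac{\|b\|^2\|z\|}{\sqrt w}.$$

Finally $\|b\|^2\ge\frac12\|x\|^2-\sigma^2$. The sum in (5) is therefore at least $\|x\|^2/(126\sqrt w)-\sigma^2$. ∎

The next potential is the usual integral from converse Lyapunov theory (Khalil, 2002), taken with a cube.

**Lemma A.4.** *Let $D=\operatorname{diag}(d_j)$ be positive definite and $V(x)=\int_0^\infty\|e^{-tD}x\|^3dt$. Then for all $x,y$,*

$$\langle\nabla V(x),DN(y)\rangle\ge\tfrac9{10}\|x\|^2-\tfrac94\|y-x\|^2.$$

*Proof.* The case $x=0$ is immediate, and by homogeneity we may take $\|x\|=1$. Put $\xi=D\nabla V(x)$. Differentiating $V(e^{-sD}x)$ at $s=0$ gives $\langle\xi,x\rangle=1$. Moreover $\xi_j=\lambda_jx_j$, where

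$$0\le\lambda_j=3\int_0^\infty\|e^{-tD}x\|\,d_je^{-2td_j}dt\le\tfrac32.$$

Hence $\|\xi\|^2\le\frac32\langle\xi,x\rangle=\frac32$. So $\xi-x$ is orthogonal to $x$ and has norm at most $1/\sqrt2$.

If $\langle x,y\rangle>0$, let $s\le\|y-x\|$ be the sine of the angle between $x$ and $y$. Then

$$\langle\xi,N(y)\rangle\ge1-s^2-s/\sqrt2\ge\tfrac9{10}-\tfrac94s^2.$$

Otherwise $\|y-x\|\ge1$ and $\langle\xi,N(y)\rangle\ge-\sqrt{3/2}\ge\frac9{10}-\frac94$. ∎

The last lemma handles momentum in the counterexamples. For the families (3), write $\nabla f_i(\theta)=\pi_i(\theta)A_i\theta$, where $\pi_i=1$ for $Q_i$ and $\pi_i=\Lambda/\sqrt{1+2Q_i}$ for $F_i$.

**Lemma A.5.** *Run any method of Section 3 on a family (3), with $\zeta=0$ and $\bar\theta_0\neq0$. Suppose that in each round $r'\le r$, every local step has length at most $\eta\|\bar\theta_{r'-1}\|$, with $\eta$ sufficiently small. Then $g_{r,i}^t/\pi_i(\bar\theta_{r-1})$ and some positive multiple of $m_{r,i}^t$ are both within $O(\eta)\|\bar\theta_{r-1}\|$ of $A_i\bar\theta_{r-1}$, uniformly in $r$.*

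*Proof.* If $\|\theta'-\theta\|=O(\eta)\|\theta\|$, then $A_i\theta$ and $\pi_i(\theta)$ change by a relative amount $O(\eta)$, because $A_i$ is positive definite. This proves the claim for $g_{r,i}^t$.

Now number the steps of client $i$ consecutively across rounds. The same observation gives $\|g_k-g_{k-1}\|=O(\eta)\|g_k\|$. The error $e_k=m_k-(1-\beta_1^k)g_k$ satisfies $e_1=0$ and

$$e_k=\beta_1e_{k-1}+\beta_1(1-\beta_1^{k-1})(g_{k-1}-g_k).$$

So $E_k=\|e_k\|/\|g_k\|$ obeys $E_k\le\beta_1(1+O(\eta))E_{k-1}+O(\eta)$. For small $\eta$ this gives $E_k=O(\eta)$. Divide $m_k$ by $(1-\beta_1^k)\pi_i(\bar\theta_{r-1})$ and use $1-\beta_1^k\ge1-\beta_1$. ∎

### A.2 Proof of Theorem 4.5

Put $x_r=\bar\theta_r-\theta^*$ and fix a small $\nu>\bar\alpha+\zeta$. The constants $C,C_1$ below do not depend on $\nu$, $r$, $\bar\theta_0$, $(\alpha_r)$ or $\zeta$.

**Step 1: the moments track the gradients.** All local iterates of round $r$, and $\bar\theta_r$, lie within $C\alpha_r$ of $\bar\theta_{r-1}$. Let $E_r=\max_i\|m_{r,i}^0-\nabla f_i(\bar\theta_{r-1})\|$. By smoothness,

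$$\|m_{r,i}^t-\nabla f_i(\bar\theta_{r-1})\|\le\beta_1^tE_r+\zeta+C\alpha_r,\qquad E_{r+1}\le\beta_1^TE_r+\zeta+C\alpha_r.$$

Hence, for all large $r$ and all $i,t$,

$$\|m_{r,i}^t-\nabla f_i(\bar\theta_{r-1})\|\le C\nu. \tag{6}$$

In case (c) we also need the second moment. Fix a coordinate $j$, and put

$$G_r=\big(\mathbb E_i(\partial_jf_i(\bar\theta_r))^2\big)^{1/2},\qquad H_r=\max(\sqrt\epsilon,G_r),$$

$$\Phi(a,b)=\max\Big(\sqrt\epsilon,\ \sqrt{\beta_2^Ta^2+(1-\beta_2^T)b^2}\Big).$$

Then $\Phi(H_r,G_r)=H_r$ and $\hat v_{r,j}^{1/2}=\Phi(\hat v_{r-1,j}^{1/2},\tilde G_r)$, where $\tilde G_r$ is a weighted root mean square of the $j$-th coordinates of the $g_{r,i}^t$. Minkowski's inequality gives $|\tilde G_r-G_{r-1}|\le\zeta+C\alpha_r$ and $|H_r-H_{r-1}|\le C\alpha_r$. The map $\Phi$ is $\beta_2^{T/2}$-Lipschitz in $a$ and $1$-Lipschitz in $b$, so

$$|\hat v_{r,j}^{1/2}-H_r|\le\beta_2^{T/2}|\hat v_{r-1,j}^{1/2}-H_{r-1}|+\zeta+C\alpha_r.$$

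Together with (6), this shows that for large $r$ the numbers $\hat v_{r-1,j}^{1/2}$ and $\max\big(\sqrt\epsilon,(\mathbb E_i(m_{r,i}^t)_j^2)^{1/2}\big)$ differ by at most $C\nu$. Both are at least $\sqrt\epsilon$. Their ratio therefore lies in $[\frac12,2]$ once $C\nu\le\sqrt\epsilon$.

**Step 2: a drift inequality.** Fix a large $r$ and a step $t$. Write $x=x_{r-1}$, $c_i=c_i(\bar\theta_{r-1})$, $m_i=m_{r,i}^t$, $u_i=u_{r,i}^t$ and $\phi_{i\ell}=\phi(\|\theta_{r,i}^{\ell,t-1}\|)$. We claim that there are a potential $V$ and constants $a,b>0$ with $a>b\rho^2$, all independent of $r$ and $t$, such that

$$\mathbb E_i\sum_\ell\phi_{i\ell}\langle\nabla_\ell V(x),u_i^\ell\rangle\ge a\|x\|^2-b\,\mathbb E_i\|y_i-x\|^2 \tag{7}$$

for some vectors $y_i$ with $\|c_iy_i-\nabla f_i(\bar\theta_{r-1})\|\le C\nu$. In each case $V$ is a sum of layer potentials.

*(a)* Take $y_i=m_i/c_i$ and layer potentials $\frac13\|x^\ell\|^3$. Lemma A.1 gives $a=\phi_m$ and $b=\phi_m+\phi_M$.

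*(b)* The sequence $\hat v_r$ is nondecreasing and bounded. So $D_r$ converges to a positive definite $D_\infty$ with spread at most $\chi$. Take $y_i=D_\infty^{-1}D_{r-1}m_i/c_i$, so that $u_i=N(D_\infty y_i)$. Since $m_i$ is bounded, (6) gives the required accuracy for large $r$. Rescale each block of $D_\infty$ to have smallest entry $1$, which leaves $u_i$ unchanged. Lemma A.2 gives $a=\phi_m/(14\chi^{2/3})$ and $b=3\phi_M$.

*(c)* Let $c$ be the common scale and take $y_i=m_i/c$. By Step 1, Lemma A.3 applies with $D=cD_{r-1}$ and $\tau=\sqrt\epsilon/c$. It gives $a=\phi_m/(126\sqrt w)$ and $b=3\phi_M$.

*(d)* Take $y_i=m_i/c_i$. As in (b), $D_r^\ell/\|D_r^\ell\|$ converges. For $\zeta\le1$, the diagonal entries of the limit lie between $\min\{1,\sqrt\epsilon/(M+1)\}$ and $1$. Apply Lemma A.4 to this limit. Replacing the limit by the current matrix changes the left side of (7) by $o(1)\|x\|^2$ as $r\to\infty$. So (7) holds with $b=\frac94\phi_M$ and any $a<\frac9{10}\phi_m$.

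In each case the hypothesis on $\rho$ allows $a>b\rho^2$. Each $V$ is a finite sum, or an exponentially convergent integral, of functions $\|Bx\|^3$ with $B$ linear, and it is positive away from $0$. Hence

$$C^{-1}\|x\|^3\le V(x)\le C\|x\|^3,\qquad V(x+\Delta)\le V(x)+\langle\nabla V(x),\Delta\rangle+C(\|x\|+\|\Delta\|)\|\Delta\|^2. \tag{8}$$

The bounds on the entries in (b) and (d) make $C$ independent of the run.

**Step 3: descent.** Choose $\rho'>\rho$ with $\gamma:=a-b\rho'^2>0$. Assumption 4.2 gives

$$(\mathbb E_i\|y_i-x\|^2)^{1/2}\le\rho\|x\|+C\nu(1+\|x\|).$$

This is at most $\rho'\|x\|$ if $\nu$ is small and $\|x\|\ge C_1\nu$ with $C_1$ large. Sum (7) over $t$, and use (8) and $\alpha_r\le\nu$. After enlarging $C_1$, we obtain for all large $r$ with $\|x_{r-1}\|\ge C_1\nu$,

$$V(x_r)\le V(x_{r-1})-\tfrac12\gamma T\alpha_r\|x_{r-1}\|^2.$$

Since $\sum_r\alpha_r=\infty$, the iterates visit the ball of radius $C_1\nu$ infinitely often. A late round that starts in this ball ends with $V\le C\nu^3$, and a late round that starts outside it decreases $V$. Thus $\limsup_r\|x_r\|\le C\nu$. Let $\nu$ decrease to $\bar\alpha+\zeta$. ∎

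### A.3 Proof of Theorem 4.6

In (a)–(c), we rescale the learning rates so that $\phi=1$ for large arguments. Steps 1–4 prove (a) and (b). We choose $\Lambda$ first, then a small $\tau>0$, then a large $s_0$. The constants in $O(\cdot)$ do not depend on $\tau$, $s_0$ or $r$.

**Step 1: the losses.** Put $q=w-1$, $\delta=h^{-1/2}$ and $z=\mathbf 1/\sqrt q\in\mathbb R^q$. Write $\theta^\ell=(y_\ell,\xi_\ell)\in\mathbb R\times\mathbb R^q$ and $\bar y=\frac1h\sum_\ell y_\ell$. We call $y_\ell$ the *main* coordinate of the layer and the others its *side* coordinates. Clients are pairs $i=(k,\sigma)\in\{1,\dots,h\}\times\{\pm1\}$, with

$$Q_{k,\sigma}(\theta)=\tfrac12\|\theta\|^2-2y_k\bar y+\sigma\delta\sum_{\ell\ne k}y_\ell\langle z,\xi_\ell\rangle. \tag{9}$$

The last two terms have Hessians of norm $2\delta+2\delta^2$ and $\delta$. Hence $\|A_i-I\|\le\rho_0:=3.2\delta<1/3$.

The $Q_i$ have common scale $1$. For the $F_i$, take $c(\theta)=\Lambda/\sqrt{1+\|\theta\|^2}$. Then $\pi_i/c$ lies between $(1+\rho_0)^{-1/2}$ and $(1-\rho_0)^{-1/2}$. Since $\rho_0<1/3$, this gives $\|(\pi_i/c)A_i-I\|\le2\rho_0\le7/\sqrt h$.

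Call $\theta$ *$s$-regular* if $s\le y_\ell\le\frac54s$ and $\|\xi_\ell\|_\infty\le\tau s$ for all $\ell$. At such a point,

$$(A_{k,\sigma}\theta)^\ell=\begin{cases}\big(a_{k\ell}+\sigma\delta\langle z,\xi_\ell\rangle,\ \xi_\ell+\sigma\delta y_\ell z\big),&k\ne\ell,\\ (a_{\ell\ell},\ \xi_\ell),&k=\ell,\end{cases} \tag{10}$$

where

$$a_{k\ell}=y_\ell-\tfrac{2y_k}{h}\in[0.975,1]\,y_\ell\quad(k\neq\ell),\qquad a_{\ell\ell}=y_\ell-2\bar y-\tfrac{2y_\ell}{h}\in[-1.52,-0.6]\,y_\ell.$$

For small $\tau$ and large $s$ we also have $1+2Q_i\in[0.93,1]\,\|y\|^2$. Put $\pi=1$ for $(Q_i)$ and $\pi=\Lambda/\|y\|$ for $(F_i)$. Then $\pi_i\in[1,1.04]\,\pi$ and $\pi_{k,+}/\pi_{k,-}=1+O(\tau)$. Since $y_\ell/\|y\|\in[0.8,1.25]/\sqrt h$, averaging (10) gives, for the family $(F_i)$,

$$\partial_{y_\ell}f\in[0.75,1.35]\,\Lambda/\sqrt h,\qquad\|\nabla_{\xi_\ell}f\|=O(\tau). \tag{11}$$

**Step 2: the preconditioner.** Define the *gain* of a side coordinate as its entry in $D_r$ divided by the main entry of the same layer. Choose $r_0\ge1$ with $\beta_2^{r_0}\le\frac12$. Suppose that each of $\bar\theta_0,\dots,\bar\theta_{r-1}$ is $s$-regular for some $s\ge s_0/2$, and that Lemma A.5 applies with small $\eta$. We claim that all gains of $D_r$ lie in $[1,30h^{3/2}]$, and that for $r\ge r_0$ they lie in

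$$[10h^{3/2},\,30h^{3/2}]. \tag{12}$$

*Fed-LAMB, with $q=400h^2$.* Fix a layer $\ell$ and a side coordinate $j$. At any local step, let $P$ and $P_j$ be the client averages of the squared main coordinate and squared $j$-th side coordinate of the gradient. By (10) and Lemma A.5,

$$P\in[0.9,1.1]\,\pi^2y_\ell^2,\qquad P_j\in[0.9,1.1]\,\frac{\pi^2y_\ell^2}{400h^3}.$$

In particular $200h^3P_j\le P\le900h^3P_j$. Take $\Lambda$ large for $(F_i)$, or $s_0$ large for $(Q_i)$, so that always $(1-\beta_2)P\ge200h^3\epsilon$.

The inequality $\hat v_{r,\mathrm{main}}\le900h^3\hat v_{r,j}$ holds at $r=0$ and is preserved by both versions of the update. For the other direction, let $\bar P\ge200h^3\epsilon$ be the contribution of the gradients to $v_{1,\mathrm{main}}$. Then

$$\hat v_{1,j}\le\epsilon+\frac{\bar P}{200h^3}\le\frac{\hat v_{1,\mathrm{main}}}{100h^3}.$$

If $\hat v_{r-1,\mathrm{main}}\ge100h^3\hat v_{r-1,j}$, the convex combination defining $v_r$ gives $v_{r,\mathrm{main}}\ge100h^3\max(\epsilon,v_{r,j})$. So both versions preserve this inequality as well.

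*Mime-LAMB, with $q=1$.* Take $\Lambda=20h^2\sqrt\epsilon$. By (11), each main coordinate of $\nabla f$ lies in $[15,27]\,h^{3/2}\sqrt\epsilon$. For small $\tau$, each side coordinate has magnitude at most $\sqrt\epsilon$. In both versions, therefore, $\hat v_{r,j}=\epsilon$ and

$$\max\{1,\,225(1-\beta_2^r)h^3\}\,\epsilon\le\hat v_{r,\mathrm{main}}\le729h^3\epsilon.$$

This proves the claim.

**Step 3: the average direction.** Let $\theta$ be $s$-regular and let $D$ have gains in (12). Fix a layer $\ell$, write $\xi=\xi_\ell$, and rescale the block so that $D^\ell=\operatorname{diag}(1,d_1,\dots,d_q)$. Put

$$Z_i=\|D^\ell(A_i\theta)^\ell\|\ge s/2,\qquad (U_0,\dots,U_q)=\mathbb E_iN\big(D^\ell(A_i\theta)^\ell\big).$$

A fraction $1/h$ of the clients have $k=\ell$. The main coordinate of their direction lies in $[-1,-1+O(\tau)]$. Every other client has $Z_i\ge(1-O(\tau))\,10hy_\ell$, so the main coordinate of its direction lies in $[0,(1+O(\tau))/(10h)]$. Hence

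$$-hU_0\in[0.9-O(\tau),\,1]. \tag{13}$$

Next we control the side coordinates. Fix $k\ne\ell$, and put $a=a_{k\ell}$, $b=\delta y_\ell/\sqrt q$ and $Z_\pm=Z_{k,\pm}$. By (10),

$$Z_+^2-Z_-^2=4a\delta\langle z,\xi\rangle+4b\sum_jd_j^2\xi_j.$$

Using $|\langle z,\xi\rangle|\le\sqrt q\,\|\xi\|_\infty$ and $\delta^2y_\ell\le a$, we get

$$b\,|Z_+^2-Z_-^2|\le4\Big(a^2+b^2\sum_jd_j^2\Big)\|\xi\|_\infty\le(Z_++Z_-)^2\|\xi\|_\infty.$$

The last step is the triangle inequality for the two vectors $\big(a\pm\delta\langle z,\xi\rangle,\ (d_j(b\pm\xi_j))_j\big)$, whose norms are $Z_\pm$. Dividing by $Z_+Z_-(Z_++Z_-)$ gives

$$b\,|Z_+^{-1}-Z_-^{-1}|\le(Z_+^{-1}+Z_-^{-1})\|\xi\|_\infty.$$

Put $\lambda_j=d_j\mathbb E_iZ_i^{-1}=O(1/s)$. Summing over $k\neq\ell$ yields $|U_j-\lambda_j\xi_j|\le\lambda_j\|\xi\|_\infty$ for $j\ge1$. Consequently,

$$|\xi_j-tU_j|\le\|\xi\|_\infty\qquad\text{whenever }0\le t\lambda_j\le1. \tag{14}$$

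**Step 4: induction.** Start anywhere in the open set where $y_\ell\in(1.1s_0,1.2s_0)$ and $\|\xi_\ell\|_\infty<\tau s_0/2$ for all $\ell$. Put

$$s_r=s_0+\frac{7T}{8h}\sum_{r_0<r'\le r}\alpha_{r'}.$$

We show that $\bar\theta_r$ is $s_r$-regular. Local steps have bounded length, so this holds for $r\le r_0$ when $s_0$ is large.

Let $r>r_0$ and assume it for all earlier rounds. Lemma A.5 applies with $\eta=O(1/s_0)$, and by Step 2 the gains of $D_{r-1}$ lie in (12). Since the gains are bounded and $Z_i\ge s_{r-1}/2$,

$$\bar\theta_r=\bar\theta_{r-1}-\alpha_rT\Big(\mathbb E_iN(D_{r-1}A_i\bar\theta_{r-1})+O(1/s_0)\Big).$$

By (13), each $y_\ell$ increases by an amount in $[\frac78,\frac{35}{32}]\,\alpha_rT/h=[1,\frac54]\,(s_r-s_{r-1})$. By (14) with $t=\alpha_rT$, each $\|\xi_\ell\|_\infty$ increases by at most $O(\alpha_r/s_0)\le\tau(s_r-s_{r-1})$. So $\bar\theta_r$ is $s_r$-regular.

Since $s_r\to\infty$, the run diverges, and Step 2 gives $\chi_r\le30h^{3/2}$. This proves (a) and (b).

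**Proof of (c).** In each of the two layers, use the orthonormal coordinates $y_\ell=(\theta_1^\ell+\theta_2^\ell)/\sqrt2$ and $\xi_\ell=(\theta_1^\ell-\theta_2^\ell)/\sqrt2$. For $\{k,\ell\}=\{1,2\}$, $\sigma=\pm1$ and a small $\delta>0$, let

$$Q_{k,\sigma}=\tfrac12\|\theta\|^2+\tfrac{1+\delta}4\,(y_\ell^2-y_k^2-2y_ky_\ell)+\sigma\delta y_\ell\xi_\ell.$$

Then $\|A_i-I\|\le(1+\delta)/\sqrt2+\delta<\min(\rho,1)$. Start at $y_1=y_2=s_0$ and $\xi=0$.

Consider exchanging the two layers, and exchanging the two coordinates within both layers. These maps permute the clients, fix the initial state and commute with the algorithm. So $\bar\theta_r$ always has $y_1=y_2=:s_r$ and $\xi=0$, and the four entries of $\hat v_r$ are equal. Every method of Section 3 thus reduces to $u=N(m)$.

At such a point, $A_{k,\sigma}\theta$ equals $s_r(-\delta,0)$ in layer $k$ and $s_r(1,\sigma\delta)$ in the other layer. As long as all earlier values of $s$ are at least $s_0$, Lemma A.5 gives

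$$s_r-s_{r-1}=\alpha_rT\Big(\tfrac12\big(1-(1+\delta^2)^{-1/2}\big)+O(1/s_0)\Big).$$

For large $s_0$ the bracket is bounded below by a positive constant. By induction, $s_r\to\infty$.

**Proof of (d).** Use the quadratics (9) with a constant learning rate $\alpha$, and start at $y_\ell=s_0$, $\xi_\ell=0$. The problem and the algorithm are invariant under permutations of the layers and under $\xi\mapsto-\xi$. So $\bar\theta_r$ always has $y_\ell=s_r$ and $\xi_\ell=0$ for some $s_r$, and it is $s_r$-regular whenever $s_r>0$.

Local steps have length $O(\alpha)\|\bar\theta_{r-1}\|$. Thus Lemma A.5 applies with $\eta=O(\alpha)$, and $\phi=(1+O(\alpha))s_{r-1}$ throughout round $r$. For small $\alpha$ we have $s_r\ge s_0/2$ for $r\le r_0$. For $r>r_0$, Step 2 and (13) give inductively

$$s_r\ge\Big(1+\frac{\alpha T}{2h}\Big)s_{r-1}.\qquad∎$$

### A.4 Proof of Corollary 4.7

Theorem 4.5 with $\omega=1$ gives the lower bounds. Theorem 4.6(c) gives the upper bounds $1/\sqrt2$. Letting $h\to\infty$ in Theorem 4.6(a) and (b) gives the zero thresholds.

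For the two power laws, take $h=\lfloor(\chi/30)^{2/3}\rfloor$ and $h=\lfloor\sqrt{w-1}/20\rfloor$, respectively. If $h\ge100$, the threshold is at most $7/\sqrt h$, which has the stated order. Otherwise $\chi$ or $w$ is bounded by an absolute constant, and it suffices that every threshold is at most $1$. This holds because the losses $f_i\equiv0$ are $1$-aligned and their iterates never move.

Finally, $(\kappa-1)/(\kappa+1)=1/\sqrt2$ exactly when $\kappa=3+2\sqrt2$, and quadratics with $\|A_i-I\|\le\rho<1$ have condition number at most $(1+\rho)/(1-\rho)$. This gives the two critical condition numbers. ∎
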